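# The power and the limits of Lagrangian Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagrangian Hedging (LH) turns a convex potential on regret vectors into an online learning rule. We ask how close the best potential comes to the minimax regret. For any compact convex sets of hypotheses and costs, we construct a single potential whose regret at every horizon is at most 36 times the minimax regret against a fixed dilation of the cost set. The rule has no clock and no learning rate, and the bound covers fast rates. For symmetric costs, LH is therefore minimax optimal at all horizons at once, up to an absolute constant. We then show that the dilation cannot be removed. There is an explicit convex problem with minimax regret $O(\log^2T)$ on which every nondegenerate potential has regret $\Omega(T^{1/3})$. On the same problem, following a regularized or perturbed leader costs $\Omega(\sqrt T)$, for every sequence of regularizers chosen in advance.

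**Keywords:** Lagrangian Hedging, minimax regret, universality, potential functions, regularized leaders, fast rates.

## 1 Introduction

On trial $t$ a learner selects $y_t\in\mathcal Y$, observes a cost vector $c_t\in\mathcal C$, and pays $c_t\cdot y_t$. Its regret after $t$ trials is

$$\rho_t=\sum_{i=1}^t c_i\cdot y_i-\min_{y\in\mathcal Y}\sum_{i=1}^t c_i\cdot y .$$

Gordon [1] introduced the Lagrangian Hedging algorithms in order to exploit the shape of $\mathcal Y$. Their only parameter is a convex potential, and they predict with its normalized gradient. His bounds show that good potentials give $O(\sqrt t)$ regret. They leave open whether a potential can exploit all of the structure in a problem, so that no other algorithm does much better.

For symmetric problems it is known that regularization comes close to the minimax regret [6, 7]. But symmetry excludes the problems where structure helps most. A problem with curved losses, once written in linear form, has an asymmetric cost set, and its regret can be far below $\sqrt t$.

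We give two answers for general sets. First, one potential competes with every algorithm at every horizon, provided that the competitor faces a somewhat larger cost set. Second, without that proviso, the best potential can have polynomial regret when the minimax regret is polylogarithmic. Gradients of convex potentials are thus not a universal method for online convex programming, and the obstruction lies at the boundary of the cost set.

## 2 Prediction problems

### 2.1 Problem definition

Throughout, $\mathcal Y,\mathcal C\subset\mathbb R^d$ are nonempty, compact and convex. Write $b(c)=\min_{y\in\mathcal Y}c\cdot y$, and call a minimizer a *best response* to $c$. The *minimax regret* $V_t(\mathcal C)$ is the infimum, over deterministic strategies with predictions in $\mathcal Y$, of the largest possible $\rho_t$.

A strategy with regret at most $R$ on all sequences of length $T$ has regret at most $R$ on shorter sequences too. Indeed, an adversary can pad a sequence with copies of its average cost, which cannot lower the regret. In particular $V_t$ is nondecreasing.

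For $\theta>0$, the *dilation* of the cost set is

$$\mathcal C_\theta=\mathcal C+\theta(\mathcal C-\mathcal C).$$

### 2.2 Extensions

Gordon handles nonlinear losses by adding epigraph variables. We allow any change of this kind. An *extension* of a problem consists of a compact convex set $\mathcal Y^\sharp$ and an affine map $c\mapsto c^\sharp$ with two properties:

- For each $y\in\mathcal Y$, some $x\in\mathcal Y^\sharp$ has $c^\sharp\cdot x=c\cdot y$ for all $c\in\mathcal C$.
- For each $x\in\mathcal Y^\sharp$, some $y\in\mathcal Y$ has $c\cdot y\le c^\sharp\cdot x$ for all $c\in\mathcal C$.

The best loss in hindsight is unchanged by an extension. An algorithm running on an extension is charged the losses $c_t^\sharp\cdot x_t$. By the second property, its regret bounds carry over to the original problem. Every problem is an extension of itself.

## 3 Related work

Potential-based prediction descends from Blackwell [2], through Hart and Mas-Colell [3] and Cesa-Bianchi and Lugosi [4]. Gordon [1] extended it to general convex hypothesis sets. Grand-Clément, Kwon and Orabona [5] have recently used conic lifting to remove learning rates in convex optimization.

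The closest results concern the universality of regularization. Srebro, Sridharan and Tewari [6] consider symmetric $\mathcal Y$ and $\mathcal C$. They show that a power-law bound on the minimax regret is matched by tuned mirror descent, up to logarithmic factors. Gatmiry, Schneider and Jegelka [7] obtain a constant factor for the asymptotic coefficient $\limsup_t V_t/\sqrt t$. They also assume symmetry, and they ask about general sets.

Our results concern each finite horizon, so they include rates other than $\sqrt t$ and horizons shorter than the dimension. Our counterexample has dimension growing with the horizon, and says nothing against universality for the asymptotic coefficient.

For proper losses on $K$ outcomes, a recent preprint [8] characterizes the minimax regret within a factor $K\log T$. Our characterization (4) below is incomparable with that one: it loses only an absolute constant, but it dilates the costs.

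Several ingredients are borrowed.

- Building a convex function from a supremum over martingales is due to Pisier [9]; see also [6, 10].
- Our depth penalty is related to the stochastic form of minimax regret [11] and to offset complexities [12].
- Reading an effective time from the regret vector appears in NormalHedge [13, 14].
- Gofer and Mansour [15] use the curvature of a potential to bound regret from below.
- The fast algorithm in our counterexample combines the usual analysis of strongly convex losses [16] with the correction term of [17, 18].

## 4 Regret vectors and the LH algorithm

After appending a constant coordinate, we may fix $u$ with $u\cdot y=1$ on the hypothesis set. The regret vector after $t$ trials is given by

$$s_0=0,\qquad s_t=s_{t-1}+(c_t\cdot y_t)u-c_t ,$$

so $s_t\cdot y$ is the regret against $y$. The safe set is $\mathcal S=\{s\mid s\cdot y\le0\ \ \forall y\in\mathcal Y\}$.

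A *potential* is a finite convex function $F$ with $F\le0$ on $\mathcal S$. Every subgradient of a potential is a nonnegative multiple of a hypothesis [1, proof of Theorem 1]. The LH algorithm takes $f\in\partial F(s_t)$ and predicts

$$y_{t+1}=f/(f\cdot u).$$

If $f=0$, it may predict anything.

That last clause lets $F\equiv0$ imitate any algorithm, so a lower bound must restrict it. We call $F$ *nondegenerate* if $F(s)>\inf F$ for all $s\notin\mathcal S$. In other words, the potential determines the prediction whenever the regret is positive. The potentials for Hedge and regret matching are nondegenerate.

## 5 Regret budgets

We will design potentials through their level sets. Let $\mathcal X$ be a compact convex subset of the hypothesis set. A *budget sequence* consists of bounded, closed convex functions $R_0,R_1,\ldots$ on $\mathcal X$, with $R_0\ge0$ and $\inf_{\mathcal X}(R_{k+1}-R_k)>0$ for each $k$.

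Define $R_\tau$ for real $\tau\ge0$ by linear interpolation, and put $R_\tau=R_0+\tau$ for $\tau<0$. The *level* of a regret vector is

$$\tau(s)=\min\{\tau\mid s\cdot x\le R_\tau(x)\ \ \forall x\in\mathcal X\}.$$

When the level is finite, some $x$ satisfies $s\cdot x=R_{\tau(s)}(x)$. Such an $x$ is *tight*: our regret against it has used up its budget.

**Lemma 1** *If $\inf_{\mathcal X}R_k\to\infty$, there is a nondegenerate potential for which LH always predicts a tight hypothesis.*

## 6 Depth and martingale length

Let $\mathcal Y_0$ be the convex hull of all best responses to costs in $\mathcal C$. It is compact. Define a seminorm and a *depth* by

$$\|v\|=\max_{c,c'\in\mathcal C}(c-c')\cdot v,\qquad \phi(y)=\min_{c\in\mathcal C}\,[c\cdot y-b(c)].$$

Depth is continuous, concave and nonnegative on $\mathcal Y$. By the minimax theorem, each $y$ has some $\hat y\in\mathcal Y_0$ with

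$$c\cdot\hat y\le c\cdot y-\phi(y)\qquad\forall c\in\mathcal C. \tag{1}$$

So depth is the margin by which a hypothesis is dominated. By (1), the following *depth extension* is an extension:

$$\mathcal Y^\sharp=\{(y,a,1)\mid y\in\mathcal Y,\ 0\le a\le\phi(y)\},\qquad c^\sharp=(c,-1,0). \tag{2}$$

If $0\in\mathcal C$ then $\phi\equiv0$, and (2) only appends the constant coordinate.

A *marked martingale* is a finite sequence $Z_j=Z_{j-1}+\sigma_jv_j$ in $\mathcal Y_0$, together with marks $\chi_j\in\{0,1\}$. The $\sigma_j$ are independent uniform signs, $Z_0$ is fixed, and $v_j,\chi_j$ depend only on the earlier signs. Put

$$W^\theta_t=\sup\ E\sum_j\chi_j\big(\theta\|v_j\|-\phi(Z_{j-1})\big), \tag{3}$$

where the supremum is over marked martingales with at most $t$ marks on every path. This measures how far a martingale can travel when each counted step is charged for its depth.

**Lemma 2** *For all $t$ and $\theta$, $W_t^\theta\le V_t(\mathcal C_\theta)$.*

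## 7 Theoretical results

### 7.1 Upper bounds

**Theorem 3** *For every $\mathcal Y$ and $\mathcal C$, there is a nondegenerate potential on the depth extension for which LH satisfies*

$$\rho_t\le36\,W_t^3\le36\,V_t(\mathcal C_3)$$

*on every cost sequence and for every $t\ge1$.*

*For each $0<\theta<3$, there is likewise a nondegenerate potential with $\rho_t=O\big(\theta^{-3}V_t(\mathcal C_\theta)\ln(et)\big)$ for every $t\ge 1$. The implied constant is absolute.*

Appendix A proves the theorem and the two lemmas above. Our budgets are curved enough that the instability of a tight hypothesis is controlled by depth. We pay for this instability by raising each hypothesis's budget in proportion to its depth. Best responses have depth zero, so these payments never enter the final bound.

Theorem 3 also describes the minimax regret geometrically, up to dilation:

$$V_t(\mathcal C)/36\ \le\ W_t^3\ \le\ V_t(\mathcal C_3). \tag{4}$$

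If $-\mathcal C\subseteq\alpha\mathcal C$, then $0\in\mathcal C$ and $\mathcal C_3=4\mathcal C-3\mathcal C\subseteq(4+3\alpha)\mathcal C$. Regret scales with the costs, which gives the following.

**Corollary 4** *If $-\mathcal C\subseteq\alpha\mathcal C$ for some $\alpha>0$, one potential for the original problem achieves $\rho_t\le36(4+3\alpha)V_t(\mathcal C)$ for all $t$. For symmetric $\mathcal C$ the factor is 252.*

### 7.2 Lower bounds

Fix $m$, and let $\mathcal M=\{\mu\in\mathbb R^m_+\mid\sum_l\mu_l\le1\}$. Set

$$\gamma=\frac1m,\qquad\kappa=\frac1{2\ln(1+m)},\qquad\psi(z)=\kappa\big[(z+\gamma)\ln(1+z/\gamma)-z\big].$$

On $[0,1]$ the function $\psi$ is convex, with $\psi(0)=0$ and $0\le\psi'\le1/2$.

In the *star problem*, the learner picks $\mu\in\mathcal M$. The adversary picks a convex combination of the zero loss and the $2m$ losses

$$\ell_l^+(\mu)=-\mu_l+\psi(\mu_l),\qquad\ell_l^-(\mu)=\mu_l+\psi(\mu_l).$$

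In linear form, $\mathcal Y$ is the convex hull of the points $(\mu,\psi(\mu_1),\ldots,\psi(\mu_m))$. The set $\mathcal C$ is the convex hull of $0$ and the vectors $c_l^\pm=(\mp e_l,e_l)$.

A *leader rule* predicts

$$y_t\in\arg\min_{y\in\mathcal Y}\Big[\sum_{i<t}c_i\cdot y+\Omega_t(y)\Big].$$

The functions $\Omega_t$ may be random, nonconvex, extended-valued and tuned to the horizon. They may not depend on the observed costs. This class contains dual averaging on $\mathcal Y$, the regularized leader on the convex losses over $\mathcal M$, and the perturbed leader.

**Theorem 5** *Let $T\ge27000$, and consider the star problem with $m=T$.*

*(a) The minimax regret is at most $72\ln^2(1+T)$.*

*(b) For every extension, every nondegenerate potential and every choice of subgradients, LH has $\rho_T>T^{1/3}/30$ on some sequence.*

*(c) Every leader rule has expected regret at least $\sqrt T/500$ on some sequence.*

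Parts (b) and (c) are proved in Appendix B, and part (a) in Appendix C. Part (b) covers the algorithms of Theorem 3. So that theorem becomes false if $\mathcal C_\theta$ is replaced by $\mathcal C$, even allowing factors polylogarithmic in the horizon and the dimension.

## 8 Examples

### 8.1 Extensive-form games

Let $\mathcal Y$ be a sequence-form polytope. Let $\mathcal C$ be the convex hull of the cost vectors that arise from opponent strategies and terminal costs in $[-1,1]$. This set is symmetric. By Corollary 4, each game tree has one potential that is optimal up to a constant for every number of plays.

### 8.2 Curved losses

Suppose the losses on the Euclidean unit ball are $g\cdot w+P(w)$, with $\|g\|_2\le1$ and $P$ a fixed Lipschitz, strongly convex function. In epigraph form the costs are $(g,1)$. Passing to $\mathcal C_3$ only raises the bound on $g$ to 7, so $V_t(\mathcal C_3)=O(\log t)$ by [16]. Theorem 3 gives an LH algorithm with logarithmic regret. The same reasoning applies to any norm and any continuous convex $P$, with whatever rate is optimal for that pair.

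### 8.3 Why the star problem is hard

The adversary can make one coordinate attractive, make it unattractive again, and move on to a fresh coordinate. A learner with regret $R$ must follow an excursion whose length is a large multiple of $R$. A leader rule lags slightly, and loses a constant each time. There is room for about $T/R$ excursions, so $R$ must be of order at least $\sqrt T$.

A general potential has more freedom, because its level sets can change shape and absorb a loss locally. But it must be prepared for every coordinate that the adversary might try next. The proof of (b) shows that these preparations accumulate, even on a coordinate that is never used.

## 9 Discussion

Gordon's algorithm, with a suitable potential, is optimal at every horizon for symmetric costs. It remains optimal for general costs if the benchmark is dilated, and it can be far from optimal otherwise.

The potentials of Theorem 3 are defined through suprema over martingales, and we do not claim that they can be evaluated efficiently. Theorem 5 does not cover arbitrary data-dependent regularizers, and the algorithm for part (a) uses one. Nor does part (b) credit a learner with savings from replacing the gradient by a hypothesis that dominates it.

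The exponent in (c) is tight, since a quadratic regularizer achieves $O(\sqrt T)$. We do not know whether the exponent in (b) is tight, or whether the logarithm for small $\theta$ is needed.

## A Proof of main results—I

This appendix proves Theorem 3. We first convert budgets into potentials, then obtain curved functions from martingales, and finally assemble those functions into budgets.

### A.1 From budgets to potentials

Proof **(of Lemma 1)**: The level is finite everywhere. Define a continuous increasing bijection $\Lambda:\mathbb R\to\mathbb R$ which is the identity on $(-\infty,0]$ and has slope $\Lambda_k\ge1$ on $[k,k+1]$. Choose the slopes successively so that

$$\frac{\sup(R_1-R_0)}{\Lambda_0}\le1,\qquad\frac{\sup(R_{k+1}-R_k)}{\Lambda_k}\le\frac{\inf(R_k-R_{k-1})}{\Lambda_{k-1}}.$$

Then $\lambda\mapsto R_{\Lambda^{-1}(\lambda)}(x)$ is concave for every $x$.

Set $F(s)=\Lambda(\tau(s))$. Its epigraph is the intersection over $x$ of the convex sets $\{(s,\lambda)\mid s\cdot x\le R_{\Lambda^{-1}(\lambda)}(x)\}$, so $F$ is convex. Since $R_0\ge0$, we have $F\le0$ on $\mathcal S$. Also $F\to-\infty$ in the direction $-u$. Hence $F$ is nondegenerate and has no zero subgradient.

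Fix $s$, and put $\Phi(s')=\max_x[s'\cdot x-R_{\tau(s)}(x)]$. Any $f\in\partial F(s)$ is normal at $s$ to the set $\{F\le F(s)\}=\{\Phi\le0\}$. Because $\Phi(s)=0>\inf\Phi$, the normal cone is generated by $\partial\Phi(s)$ [19, Corollary 23.7.1]. By conjugacy, $\partial\Phi(s)$ is exactly the set of tight hypotheses [19, Theorem 23.5]. So $f/(f\cdot u)$ is tight. □

### A.2 Martingales

Proof **(of Lemma 2)**: Fix a marked martingale. Let $p_j\in\mathcal C$ attain $\phi(Z_{j-1})$, and let $e_j\in\mathcal C-\mathcal C$ attain $\|v_j\|$. At each marked step, the adversary presents the cost $p_j-\theta\sigma_je_j\in\mathcal C_\theta$.

Condition on the earlier signs. The learner's expected loss on this trial is at least $b(p_j)$. The expected loss of the martingale's final point equals that of $Z_j$, which is $p_j\cdot Z_{j-1}-\theta\|v_j\|$. Summing, the expected regret is at least the expectation in (3). At most $t$ costs are presented, so the padding observation of Section 2.1 finishes the proof. □

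Fix $\theta\in(0,3]$ and write $W_t=W^\theta_t$. This sequence is nonnegative and nondecreasing. Conditioning just before the $(t+1)$st mark gives $W_{t+1}\le W_t+W_1\le2W_t$.

**Lemma 6** *Let $T\in\{1,2,\ldots,\infty\}$, and suppose $W_t\le N$ for all finite $t\le T$. Put $\delta=N/T$. There is a closed convex $\Psi:\mathcal Y_0\to[0,N]$ such that, whenever $z=(y+y')/2$,*

$$\frac{\Psi(y)+\Psi(y')}2-\Psi(z)\ \ge\ \frac\theta2\|y-y'\|-\phi(z)-\delta. \tag{5}$$

Proof: Let

$$A(y)=\sup\ E\sum_j\big[\theta\|v_j\|-\phi(Z_{j-1})-\delta\big]_+,$$

with the supremum over martingales of the above form that start at $y$.

To bound $A$, mark the steps whose term is positive, and let $\nu$ be their number. Divide them into consecutive blocks of $T$. Given the history at the start of a block, its sum of $\theta\|v_j\|-\phi(Z_{j-1})$ has expectation at most $N$. There are at most $1+\nu/T$ blocks. The expected total is therefore at most $N(1+E\nu/T)-\delta E\nu=N$. Thus $0\le A\le N$.

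Starting with a step from $z$ to $y$ or $y'$ shows that

$$A(z)\ge\tfrac12A(y)+\tfrac12A(y')+\big[\tfrac\theta2\|y-y'\|-\phi(z)-\delta\big]_+.$$

So $N-A$ satisfies (5) and is midpoint convex. Being bounded, it is convex on the relative interior of $\mathcal Y_0$. Let $\Psi$ be the closure of its restriction to the relative interior. This closure is given by limits along segments from one fixed interior point [19, Theorem 7.5]. Since $\phi$ is continuous, (5) passes to the limit. □

### A.3 The scale of the problem

Let $\Delta=\max_{y,y'\in\mathcal Y_0}\|y-y'\|$.

**Lemma 7** *(i) On $\mathcal Y_0$ we have $\phi\le\Delta$. (ii) $V_1(\mathcal C_\theta)\ge\theta\Delta/2$ and $W_1^3\ge\Delta$. (iii) If no hypothesis is a best response to all of $\mathcal C$, then $\Delta>0$ and $V_t(\mathcal C)\to\infty$.*

Proof: (i) If $y,y'$ are best responses to $c,c'$, then

$$c\cdot y'-b(c)=c\cdot(y'-y)\le(c-c')\cdot(y'-y)\le\Delta .$$

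By linearity, $c\cdot y'-b(c)\le\Delta$ for all $c\in\mathcal C$ and $y'\in\mathcal Y_0$.

(ii) The maximum defining $\Delta$ is attained at best responses $y,y'$ to some $c,c'$. Choose $e\in\mathcal C-\mathcal C$ with $e\cdot(y-y')=\Delta$. A prediction $x$ has regret at least $\theta e\cdot(y-x)$ against $c-\theta e$, and at least $\theta e\cdot(x-y')$ against $c'+\theta e$. These add up to $\theta\Delta$, which proves the first claim. The midpoint of $y,y'$ has depth at most $\Delta/2$, by the display above. One step from this midpoint gives $W_1^3\ge3\Delta/2-\Delta/2$.

(iii) The proof of (i) shows that $\Delta>0$. If $b$ were affine on $\mathcal C$, a best response to a relative interior point would be a best response everywhere. So $b$ is not affine on some segment $[c_0,c_1]$.

Let $g(p)$ be $b((1-p)c_0+pc_1)$ minus its affine interpolant. Then $g$ is concave and Lipschitz, it vanishes at $0$ and $1$, and $I=\int_0^1g>0$. Draw $p$ uniformly. On each trial independently, present $c_1$ with probability $p$ and $c_0$ otherwise.

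After $t$ trials, the posterior mean of $p$ is uniform on $\{i/(t+2)\mid 1\le i\le t+1\}$. The expected regret on the next trial, against a best response to the mean cost, is thus at least

$$\frac1{t+1}\sum_{i=1}^{t+1}g\Big(\frac i{t+2}\Big)-I=\frac I{t+1}-O(t^{-2}).$$

Here we used the $O(t^{-2})$ error of the trapezoid rule for a Lipschitz concave function. The sum over $t$ diverges. □

If some $y$ is a best response to all costs, the linear potential $F(s)=s\cdot(y,0,1)$ has zero regret and Theorem 3 holds. Assume from now on that there is no such $y$.

### A.4 The budgets

Set

$$N_j=2^j\max(W_1,\theta\Delta/2),\qquad T_j=\sup\{T\mid W_T\le N_j\}.$$

Let $\Psi_j$ be given by Lemma 6 for $N_j$ and $T_j$. For $k\ge0$, let $j(k)$ be the least $j$ with $T_j\ge k+1$, and put

$$n_k=N_{j(k)},\qquad\delta_k=n_k/T_{j(k)}.$$

At most $T_j$ indices $k$ have $j(k)=j$. Together with $W_{t+1}\le2W_t$, this gives

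$$\sum_{k<t}\delta_k\le2n_t,\qquad n_t\le\max(N_0,4W_t). \tag{6}$$

We work on $\mathcal X=\{(y,a,1)\mid y\in\mathcal Y_0,\ 0\le a\le\phi(y)\}$ and suppress the last coordinate. The function

$$h(a)=9\Delta-a-8\sqrt{\Delta a}$$

is convex and strictly decreasing on $[0,\Delta]$, with values in $[0,9\Delta]$. Define

$$P_k(y,a)=\frac2\theta\Big(h(a)+\sum_{j\le j(k)}\Psi_j(y)\Big).$$

Since $\Delta\le2N_0/\theta$ and $\theta\le3$,

$$0\le P_k\le48n_k/\theta^2. \tag{7}$$

Put $\epsilon_{-1}=0$, and for $k\ge0$ put

$$\epsilon_k=\frac{2\delta_k}3\quad\text{if }\theta=3,\qquad\quad\epsilon_k=\frac{2\delta_k}\theta+\frac{288\,n_{k+1}}{\theta^3(k+1)}\quad\text{if }\theta<3.$$

Let $\beta_0=0$ and $\beta_{k+1}-\beta_k=\epsilon_k+\epsilon_{k-1}+(n_{k+1}-n_k)+2^{-k-1}N_0$. Our budgets are

$$R_k(y,a)=P_k(y,a)+ka+\beta_k .$$

They form a budget sequence, because $P_k$ is nondecreasing in $k$ and $\beta_k$ is strictly increasing.

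For real $\tau$, write $\tau_+=\max(\tau,0)$ and $k=\lfloor\tau_+\rfloor$. Both $\beta_{k+1}-\beta_k$ and $\beta_{k+2}-\beta_{k+1}$ are at least $\epsilon_k$. Therefore

$$R_{\tau_++1}(y,a)-R_\tau(y,a)\ge a+\epsilon_k. \tag{8}$$

### A.5 Bounding the growth of the level

**Lemma 8** *A learner that always predicts a tight hypothesis has $\tau(s_t)\le t$ for all $t$.*

Proof: Since $R_0\ge0$, we have $\tau(s_0)\le0$. Suppose that $\tau=\tau(s_t)\le t$, and let $k=\lfloor\tau_+\rfloor$. Put $J(x)=s_t\cdot x-R_\tau(x)$. Then $J\le0$, with equality at the prediction $(y,a)$.

The dependence of $J$ on its second argument is through $(t-\tau_+)a-(2/\theta)h(a)$, which is strictly increasing. Hence $a=\phi(y)$.

Take any $(y',a')\in\mathcal X$. Let $z=(y+y')/2$ and $\bar a=(a+a')/2$. By concavity of depth, $\bar a\le\phi(z)\le\Delta$. We use the elementary bounds

$$\sqrt{\bar a}-\frac{\sqrt a+\sqrt{a'}}2\ge\frac{(\sqrt a-\sqrt{a'})^2}{8\sqrt\Delta},\qquad(\sqrt a-\sqrt{a'})^2\ge\frac a2-a'.$$

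They imply

$$\frac{h(a)+h(a')}2-h(\phi(z))\ \ge\ \phi(z)-\bar a+\frac a2-a'\ =\ \phi(z)-\frac32a'.$$

The function $R_\tau$ contains $\Psi_{j(k)}$ with its full coefficient $2/\theta$. Apply (5) to this term and convexity to the other $\Psi_j$. The linear part of $J$ contributes $(t-\tau_+)(\phi(z)-\bar a)\ge0$. The remaining occurrences of $\phi(z)$ cancel, and we obtain

$$J(z,\phi(z))-\tfrac12J(y,a)-\tfrac12J(y',a')\ \ge\ \frac2\theta\Big(\frac\theta2\|y-y'\|-\delta_k-\frac32a'\Big).$$

Since $J(z,\phi(z))\le0$ and $J(y,a)=0$,

$$\|y-y'\|\le-\tfrac12J(y',a')+(2\delta_k+3a')/\theta. \tag{9}$$

Let $c$ be the next cost, and let $p\in\mathcal C$ attain $\phi(y)$. Then $a'-a\le\phi(y')-\phi(y)\le p\cdot(y'-y)$. So the regret against $(y',a')$ increases by

$$c\cdot(y-y')+a'-a\ \le\ (c-p)\cdot(y-y')\ \le\ \|y-y'\|.$$

Combining this with (9),

$$s_{t+1}\cdot(y',a')-R_\tau(y',a')\le\tfrac12J(y',a')+(2\delta_k+3a')/\theta. \tag{10}$$

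By (8), it suffices to bound the right side of (10) by $a'+\epsilon_k$, for then $\tau(s_{t+1})\le\tau_++1\le t+1$. When $\theta=3$ this is immediate. When $\theta<3$ there are two cases.

If $\tau<6/\theta$, then $k+1\le9/\theta$, and

$$\frac{3a'}\theta\le\frac{6N_0}{\theta^2}\le\frac{54N_0}{\theta^3(k+1)}.$$

If $\tau\ge6/\theta$, take $\hat y$ from (1) for $y'$. Then $s_t\cdot(\hat y,0)\ge s_t\cdot(y',a')$. Using $J(\hat y,0)\le0$ and (7),

$$\tau a'\le48n_{k+1}/\theta^2-J(y',a').$$

Since $\tau\ge(k+1)/2$ and $3/(\theta\tau)\le1/2$,

$$\frac{3a'}\theta\le\frac{288\,n_{k+1}}{\theta^3(k+1)}-\frac12J(y',a').$$

In both cases the right side of (10) is at most $\epsilon_k$. □

### A.6 The regret bounds

Proof **(of Theorem 3)**: A best hypothesis in hindsight is a best response to the average cost, so it lies in $\mathcal Y_0$. By Lemma 8 and (7), predicting tight hypotheses gives

$$\rho_t\le\max_{y\in\mathcal Y_0}R_t(y,0)\le\frac{48n_t}{\theta^2}+2\sum_{k<t}\epsilon_k+n_t .$$

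For $\theta=3$, (6) bounds this by $(16/3+8/3+1)n_t=9n_t$. By (6) and Lemma 7(ii), $n_t\le4W_t$. Lemma 2 supplies the second inequality of the theorem.

For $\theta<3$, the bound is $O(\theta^{-3}n_t\ln(et))$. By (6) and Lemmas 2 and 7(ii), $n_t\le4V_t(\mathcal C_\theta)$.

It remains to check that $\beta_k\to\infty$, so that Lemma 1 applies. For $\theta<3$ this follows from the harmonic term in $\epsilon_k$. For $\theta=3$, we have just exhibited a strategy showing $V_t(\mathcal C)\le9n_t$. Lemma 7(iii) then gives $n_t\to\infty$, and $\beta_k\ge n_k-n_0$. □

## B Proof of main results—II

Call a cost sequence for the star problem *neutral* if its total is $\sum_l(n_l^+c_l^++n_l^-c_l^-)$ with $n_l^-\ge n_l^+\ge0$ for all $l$. Every hypothesis has nonnegative total loss on a neutral sequence, and $\mu=0$ has loss zero.

Suppose that a neutral sequence does not involve coordinate $l$, and that we add costs totaling $kc_l^++zc_l^-$. The best loss in hindsight is then a number $b_z$ that does not depend on the earlier sequence, and

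$$b_0\le-k/2,\qquad b_z=0\quad(z\ge k). \tag{11}$$

We will also use a telescoping identity. For any function $f$, with $z$ running over the multiples of $1/2$ in $[0,w]$,

$$\sum_z\big[2f(z+\tfrac12)-f(z)-f(z+1)\big]=\big[f(\tfrac12)-f(0)\big]-\big[f(w+1)-f(w+\tfrac12)\big]. \tag{12}$$

### B.1 General potentials

Proof **(of Theorem 5(b))**: Put $R=T^{1/3}/30\ge1$. Suppose that the regret is at most $R$ on all sequences of length $T$, and hence on all shorter ones. Cumulative cost vectors in this proof are sums of the extended costs $c^\sharp$.

*Making the gradient nonzero.* For any first prediction, its regrets against $c_1^+$ and $c_1^-$ add up to at least $1/2$. Present one that gives positive regret, and then present $c_1^-$. The resulting sequence is neutral.

Nondegeneracy gives $F(s_1)>\inf F$. Every LH step has $f\cdot(s_{t+1}-s_t)=0$, so convexity makes $F(s_t)$ nondecreasing. All later subgradients are therefore nonzero.

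*Level functions.* For $\lambda\ge F(s_1)$, define

$$H_\lambda(G)=\sup\{L\mid F(Lu-G)\le\lambda\}.$$

This function is concave in $G$ and nondecreasing in $\lambda$.

Subgradients of $F$ have nonpositive inner product with points of $\mathcal S$. Hence $F\le F(0)\le\lambda$ on $\mathcal S$, which gives

$$H_\lambda(G)\ge\min_{x\in\mathcal Y^\sharp}G\cdot x. \tag{13}$$

If $Q$ is the total of a neutral sequence, (13) shows that $r\mapsto H_\lambda(G+rQ)$ is bounded below on $[0,\infty)$. A concave function with this property is nondecreasing. So

$$H_\lambda(G+Q)\ge H_\lambda(G). \tag{14}$$

Now suppose that a run has reached $s=Lu-G$ and is about to predict $x$. The subgradient inequality at $s$ gives

$$H_\lambda(G')\le L+x\cdot(G'-G)\qquad\text{for all }G'\text{ and all }\lambda\le F(s). \tag{15}$$

By definition, we also have $H_\lambda(G)\ge L$ for $\lambda\ge F(s)$.

*One phase.* Let $k=\lceil8R\rceil$. A phase starts from a neutral history, with total $G$ and potential value $\lambda$. For each unused coordinate $l$ and each $z\in\{0,\frac12,\ldots,2k-1\}$, consider two continuations, which we call *probes*. Both consist of:

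1. $k$ trials with cost $c_l^+$;
2. $2k$ trials with cost $(z/2k)\,c_l^-$;
3. one last trial, with cost $0$ in the first probe and $c_l^-$ in the second.

All probes have length $3k+1$, and $c\mapsto c^\sharp$ is affine. So the two totals are $Q_l(z)$ and $Q_l(z+1)$ for an affine function $Q_l$.

Let $\lambda'$ be the largest final potential value over all the probes, for all $l$ and $z$. For an unused $l$, write

$$f(z)=H_\lambda(G+Q_l(z)),\qquad \tilde f(z)=H_{\lambda'}(G+Q_l(z)).$$

Apply (13), and apply (15) at the end of a probe. The assumed regret bound yields

$$b_z\le f(z)\le b_z+R,\qquad z\in\{0,\tfrac12,\ldots,2k\}. \tag{16}$$

The two probes for $(l,z)$ use the same last prediction. Let $L'$ and $L''$ be their final cumulative losses. Applying (15) just before the last trial gives

$$2f(z+\tfrac12)\le L'+L''\le \tilde f(z)+\tilde f(z+1). \tag{17}$$

By concavity, (11) and (16),

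$$f(\tfrac12)-f(0)\ge\frac{k/2-R}{2k},\qquad f(2k)-f(2k-\tfrac12)\le\frac R{2k}.$$

The first of these increments exceeds the second by at least $1/4-R/k\ge1/8$. Subtract $f(z)+f(z+1)$ from both ends of (17), sum over $z$, and use (12). Since $\tilde f\ge f$, we get

$$\sum_{z\in\{0,\frac12,\ldots,2k\}}\big(\tilde f(z)-f(z)\big)\ge\frac1{16}. \tag{18}$$

This holds for every unused coordinate.

The adversary now plays a probe that attains $\lambda'$. It then plays $k$ copies of $c^-$ on that probe's coordinate. The phase is neutral, lasts $4k+1$ trials, uses one coordinate, and ends with potential value at least $\lambda'$.

*Accumulation.* Run $M=\lfloor16(4k+1)R\rfloor+1$ phases. We have $4k+1\le37R$ and $M\le593R^2$, so

$$2+(M+1)(4k+1)\le2+21978R^3\le T.$$

Thus the probes for a further phase still fit within the horizon, and some coordinate $l$ remains unused throughout.

For this $l$, consider $\sum_z(f(z)-b_z)$ at the start of each phase. By (18), monotonicity in $\lambda$, and (14), it grows by at least $1/16$ per phase. By (16), it stays in $[0,(4k+1)R]$. This contradicts the choice of $M$. □

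### B.2 Leader rules

Proof **(of Theorem 5(c))**: Let $K_t(G)=\inf_y[G\cdot y+\Omega_t(y)]$, shifted so that $K_t(0)=0$. If $\Omega_t$ is random, take the expectation. Then $K_t$ is concave and satisfies

$$K_t(G+Q)\ge K_t(G)+b(Q). \tag{19}$$

Its supergradients lie in $\mathcal Y$. The expected prediction on trial $t$ is a supergradient at the current total cost.

Put $n=\lfloor T/2\rfloor$, $k=\lfloor\sqrt T/50\rfloor$ and $M=\lfloor n/(3k+1)\rfloor$. The adversary first presents zero costs for a time drawn uniformly from $\{0,\ldots,n-1\}$. It then makes excursions on coordinates $l=1,\ldots,M$. For each excursion it draws $\omega$ uniformly from $\{0,\frac12\}$ and presents:

1. $k$ copies of $c_l^+$;
2. one copy of $\omega c_l^-$;
3. $2k-1$ copies of $c_l^-$;
4. one copy of $(1-\omega)c_l^-$.

Any remaining trials have zero cost.

Fix an excursion. Its initial total $G$ is deterministic. Let $K$ be the average of $K_t$ over the $n$ possible indices of its first trial.

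On any trial of the excursion, the window of possible indices has shifted by at most $3k$. Given $\omega$, we can therefore turn the expected prediction into a supergradient of $K$ by changing at most $3k$ of the $n$ terms in its average. Each cost has range at most $3/2$ on $\mathcal Y$. Over the whole excursion, this changes the expected loss by at most

$$\frac{3(3k+1)^2}{2n}\le\frac1{32}.$$

Call the loss after these changes the *ideal loss*.

Let $f(z)=K(G+kc_l^++zc_l^-)-K(G)$. This function is concave. By (19), it is nondecreasing, and $f(z)\ge0$ for $z\ge k$.

On every trial, the ideal loss is at least the increment of $K$. On a step from $z$ to $z+1$ it is a supergradient of $f$ at $z$, so it is at least

$$2\big[f(z+\tfrac12)-f(z)\big]=\big[f(z+1)-f(z)\big]+\big[2f(z+\tfrac12)-f(z)-f(z+1)\big].$$

Average over $\omega$ and use (12). The ideal loss of the excursion is at least

$$f(2k)+\tfrac12\big[f(\tfrac12)-f(0)\big]-\tfrac12\big[f(2k-\tfrac12)-f(2k-1)\big]\ \ge\ \tfrac12\big[f(\tfrac12)-f(0)\big].$$

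If $f(0)\le-k/4$, concavity and $f(k)\ge0$ give $f(\frac12)-f(0)\ge1/8$. The true expected loss of the excursion is then at least $1/32$. If this holds for all excursions, the expected regret is at least $M/32$, since the whole sequence is neutral.

Otherwise, take the first excursion with $f(0)>-k/4$. Its index is determined by the rule alone. Let the adversary switch to zero costs after the first $k$ trials of that excursion. The expected loss is at least $-k/4-1/32$, while the best loss is at most $-k/2$.

In either case, the expected regret is at least $\min(M/32,\ k/4-1/32)\ge\sqrt T/500$. Some fixed sequence does at least as well as the adversary's average. □

## C Analysis of the star problem

Proof **(of Theorem 5(a))**: The loss on trial $t$ has the form

$$\ell_t(\mu)=\sum_l\big[x_{tl}\mu_l+w_{tl}\psi(\mu_l)\big],\qquad|x_{tl}|\le w_{tl}\le1.$$

The Bregman divergence of $\psi$ is $\kappa\,d(\cdot,\cdot)$, where

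$$d(z,z')=(z+\gamma)\ln\frac{z+\gamma}{z'+\gamma}-z+z'.$$

Start from $\mu_1=0$. After trial $t$, set $g_t=\nabla\ell_t(\mu_t)$ and

$$q_{tl}=8+\kappa\sum_{i\le t}w_{il},\qquad r_{tl}=\frac{4g_{tl}^2}{q_{tl}},\qquad D_t(\mu,\mu')=\sum_lq_{tl}\,d(\mu_l,\mu_l').$$

The next prediction is

$$\mu_{t+1}=\arg\min_{\mu\in\mathcal M}\big[(g_t+r_t)\cdot\mu+D_t(\mu,\mu_t)\big].$$

Fix a comparator $\mu\in\mathcal M$. Optimality of $\mu_{t+1}$ and the three-point identity give

$$(g_t+r_t)\cdot(\mu_{t+1}-\mu)\le D_t(\mu,\mu_t)-D_t(\mu,\mu_{t+1})-D_t(\mu_{t+1},\mu_t). \tag{20}$$

We have $|g_{tl}|\le2w_{tl}\le2$ and $q_{tl}\ge8$, so $r_{tl}\le|g_{tl}|$. Hence $\xi_l=(g_{tl}+r_{tl})/q_{tl}$ satisfies $|\xi_l|\le1$ and $q_{tl}\xi_l^2\le r_{tl}$.

Maximize the left side below over each coordinate of $\mu_{t+1}$ separately, and use $e^{-\xi}-1+\xi\le\xi^2$:

$$\begin{aligned}(g_t+r_t)\cdot(\mu_t-\mu_{t+1})-D_t(\mu_{t+1},\mu_t)&\le\sum_lq_{tl}(\mu_{tl}+\gamma)(e^{-\xi_l}-1+\xi_l)\\&\le\sum_l(\mu_{tl}+\gamma)r_{tl}.\end{aligned}$$

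When we add this to (20), the terms $r_t\cdot\mu_t$ cancel, leaving

$$g_t\cdot(\mu_t-\mu)\le D_t(\mu,\mu_t)-D_t(\mu,\mu_{t+1})+\sum_l(\mu_l+\gamma)r_{tl}.$$

The curvature of the loss pays exactly for the growth of the weights:

$$\ell_t(\mu_t)-\ell_t(\mu)=g_t\cdot(\mu_t-\mu)-D_t(\mu,\mu_t)+D_{t-1}(\mu,\mu_t).$$

Summing over trials, the regret against $\mu$ is at most

$$D_0(\mu,0)+\sum_l(\mu_l+\gamma)\sum_{t\le T}r_{tl}.$$

Here $D_0(\mu,0)=(8/\kappa)\sum_l\psi(\mu_l)\le8\ln(1+m)$, and $\sum_l(\mu_l+\gamma)\le2$. For each $l$,

$$\sum_{t\le T}r_{tl}\le16\sum_{t\le T}\frac{w_{tl}}{q_{tl}}\le\frac{16}\kappa\ln\frac{q_{Tl}}8\le32\ln(1+m)\ln(1+T).$$

The regret is thus at most $8\ln(1+m)+64\ln(1+m)\ln(1+T)$. For $m=T$, this is at most $72\ln^2(1+T)$. □
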